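\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\RP{{\mathrm{RP}}}
\def\MM{{\mathcal M}}
\def\XX{{\mathcal X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\codim}{codim}

\begin{document}
\begin{frontmatter}
\title{Lower bounds for small deviations of Gaussian determinants and the numbers 1, 2, 4, 8}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ be a real centered Gaussian $n\times n$ matrix with arbitrary covariance. We find the limit of $\eps^{-1}\P(|\det A|\le\eps)$ as $\eps\to0$. When finite, it is an explicit integral over the sphere divided by $1$, $2$, $4$ or $8$. Consequently, at equal total variance, the limit is at least $1/\gcd(n,8)$ times its value for i.i.d.\ entries. This bound is attained if $8\nmid n$ or $n=8$. For $\det AA^T$, where $A$ is $n\times m$ and $n<m<\infty$, i.i.d.\ entries give the asymptotically smallest probability at equal total variance.
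\end{abstract}
\end{frontmatter}

\section{Introduction and main results.}

We ask whether dependence between the entries of a Gaussian matrix can make a small determinant \emph{less} likely than it is for i.i.d.\ entries, and by how much. The estimates for dependent entries known to us go in the opposite direction. Volodko (2012) fixed certain conditional variances of the diagonal entries and proved that $\P(|\det A|\le\eps)$ is then largest for a diagonal matrix with independent entries. There it has order $\eps|\log\eps|^{n-1}$, whereas for i.i.d.\ entries the logarithm is absent. Friedland and Giladi (2013) gave an upper bound for matrices with independent continuous diagonal entries. Nie (2021) estimated the smallest singular value of a Gaussian matrix for which all the variables $u^TAv$ are nondegenerate. The laws of the determinant for i.i.d.\ real, complex and quaternion entries are classical (see Koehler and Leung (2026), Section~2). Below the covariance is arbitrary and may be singular. Matrices are real, their size is fixed, and $\eps\to0$ in all asymptotic relations.

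Let $A=(\tau_{ij})$ be a centered Gaussian $n\times n$ matrix, and let $\Sigma(v)$ be the covariance matrix of the vector $Av$. Put
\[
J=J(A):=\int_{S^{n-1}}\frac{\sigma(d\theta)}{\sqrt{\det\Sigma(\theta)}}\in(0,\infty],
\qquad c_n:=\frac{2^{1-n/2}}{\Gamma(n/2)},
\]
where $\sigma$ is the uniform probability measure. The support of the law of $A$ is a linear space $L$ of matrices. If $J<\infty$, the open set
\[
U:=\{v:\det\Sigma(v)>0\}=\{v:Lv=\R^n\}
\]
is nonempty, and we define the \emph{index} of $A$ by
\[
k:=\min\{\dim\ker B:\ B\in L,\ \ker B\cap U\ne\emptyset\}.
\]
Throughout, $G$ is a matrix of the same size as $A$ with i.i.d.\ $N(0,1)$ entries. For it $J=k=1$, while for the diagonal matrix mentioned above $J=\infty$ when $n\ge2$.

\begin{thm}
If $J=\infty$, then $\eps^{-1}\P(|\det A|\le\eps)\to\infty$. If $J<\infty$, then $k\in\{1,2,4,8\}$, $k$ divides $n$, and
\begin{equation}\label{main}
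\P(|\det A|\le\eps)\sim\frac{c_nJ}{k}\,\eps .
\end{equation}
Moreover, with $C_n=4n+n\log(2n+1)$, for every $\eps>0$
\begin{equation}\label{upper}
\P(|\det A|\le\eps)\le C_nc_nJ\eps .
\end{equation}
\end{thm}

\begin{rem}
Every common divisor of $n$ and $8$ is the index of some $n\times n$ matrix with $J<\infty$. For any matrix with $J<\infty$, the index equals $1$ if and only if $\det A$ takes both signs with positive probability. If $J<\infty$ and $G$ is independent of $A$, then the constant in \eqref{main} for $A+\delta G$ tends, as $\delta\downarrow0$, to $k$ times the constant for $A$.
\end{rem}

\begin{cor}
For every centered Gaussian $n\times n$ matrix with $\sum_{i,j}\E\tau_{ij}^2=n^2$,
\begin{equation}\label{lower}
\lim_{\eps\to0}\frac{\P(|\det A|\le\eps)}{\P(|\det G|\le\eps)}\ \ge\ \frac1{\gcd(n,8)},
\end{equation}
where the limit exists and may be infinite.
\end{cor}

\begin{rem}
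If $\gcd(n,8)=1,2$ or $4$, equality in \eqref{lower} holds for the real form of a matrix with i.i.d.\ real, complex or quaternion Gaussian entries, respectively. If $n=8$, it holds for the matrix of multiplication by a Gaussian octonion. Thus $1/8$ is the best constant independent of $n$. For $n=16,24,\dots$ we do not determine the best constant. It lies in $[1/8,1/4]$, and for $n=16$ it is at most $(9/8)^4/8<0.201$.
\end{rem}

Such a gain is possible only for square matrices.

\begin{thm}
Let $n<m<\infty$. For every centered Gaussian $n\times m$ matrix with $\sum_{i,j}\E\tau_{ij}^2=nm$,
\[
\liminf_{\eps\to0}\frac{\P(\sqrt{\det AA^T}\le\eps)}{\P(\sqrt{\det GG^T}\le\eps)}\ \ge\ 1 .
\]
\end{thm}

The analytic part of the proofs conditions on $A\theta$, as in the Kac--Rice method (Aza\"\i s and Wschebor (2009)). The numbers $1,2,4,8$ appear because the directions transversal to the singular matrices in $L$ form a real algebra of dimension $k$. If $U=\R^n\setminus\{0\}$, that is, if $L$ is transitive (see Davidson et al.\ (2007)), this is a division algebra, and the theorem of Bott and Milnor (1958) and Kervaire (1958) applies. In general we only know that its multiplication satisfies an integrability condition. Lemma~2.3 extends their theorem to this case.

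\section{Proofs.}

\subsection{Proof of Theorem 1.1.}

We begin with an integral formula. For later use we state it for a centered Gaussian $m\times n$ matrix $A$ with $m\ge n$. Write $V(B)=\sqrt{\det B^TB}$. Since $V^2$ is a polynomial, either $V(A)=0$ a.s.\ or $V(A)>0$ a.s.

Give $L$ the scalar product for which $A$ is a standard Gaussian vector, and put $R_vX=Xv$ for $X\in L$. Then $\Sigma(v)=R_vR_v^*$. Let $T_v$ be the Moore--Penrose inverse of $R_v$, and let $\Pi_v=\mathrm{Id}-T_vR_v$ be the orthogonal projection onto $\ker R_v$. The two terms in
\begin{equation}\label{split}
A=\Pi_\theta A+T_\theta(A\theta)
\end{equation}
are independent. The vector $A\theta$ has a Gaussian density $p_\theta$ on the space $L\theta$. For almost all $\theta$ the dimension of this space equals $\rho:=\max_v\dim Lv$.

\begin{lem}
Suppose that $V(A)>0$ a.s. For $z\in L\theta$ put $g(t)=V(\Pi_\theta A+tT_\theta z)$ and
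\[
\Psi_\eps=\int_0^\infty t^{\rho-n}p_\theta(tz)\,g(t)\,{\bf 1}\{g(t)\le\eps\}\,\frac{dt}t .
\]
Then
\begin{equation}\label{formula}
\P(V(A)\le\eps)=c_n\int_{S^{n-1}}\sigma(d\theta)\int_{L\theta}e^{-|z|^2/2}\,\E\Psi_\eps\,dz .
\end{equation}
\end{lem}

\begin{proof}
The area of $S^{n-1}$ is $(2\pi)^{n/2}c_n$. Writing $v=\theta/t$, we have a.s.
\[
1=\frac{V(A)}{(2\pi)^{n/2}}\int_{\R^n}e^{-|Av|^2/2}dv
=c_nV(A)\int\sigma(d\theta)\int_0^\infty e^{-|A\theta|^2/(2t^2)}\,t^{-n}\,\frac{dt}t .
\]
Multiply by ${\bf 1}\{V(A)\le\eps\}$ and take expectations. Using \eqref{split}, integrate over $y=A\theta$ and substitute $y=tz$, $dy=t^\rho dz$. All integrands are nonnegative, so the order of integration is immaterial.
\end{proof}

The function $g^2$ is a sum of squares of polynomials of degree at most $n$, and $g(0)=0$. By \eqref{split}, $g(1)>0$ for almost all $(\theta,z,A)$. Hence, almost everywhere, $g(t)\sim bt^j$ as $t\downarrow0$, with some $b>0$ and $j\in\{1,\dots,n\}$. Put $s=\rho-n$. If $s+j\le0$, then $\Psi_\eps=\infty$. Otherwise, integration near $t=0$ gives
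\begin{equation}\label{psi}
\Psi_\eps\ge(1+o(1))\,p_\theta(0)\,\frac{b^{-s/j}}{s+j}\,\eps^{1+s/j}.
\end{equation}

\begin{lem}
If $m=n=\rho$ and $g\not\equiv0$, then $\Psi_\eps\le C_np_\theta(0)\eps$ for all $\eps>0$, and $\Psi_\eps/\eps\to p_\theta(0)/j$.
\end{lem}

\begin{proof}
Here $g=|f|$ for a real polynomial $f$ of degree at most $n$ with $f(0)=0$, and $p_\theta(tz)\le p_\theta(0)$. Split the set $\{t>0:0<|f(t)|\le\eps\}$ in two parts. Where $tf'/f\ge1/2$, we have $|f|/t\le2|f'|$. Since $f$ takes each value at most $n$ times, this part contributes at most $4n\eps$ to $\int|f|\,dt/t$.

For the other part use
\[
\frac{tf'(t)}{f(t)}=\sum_\zeta\operatorname{Re}\frac1{1-\zeta/t},
\]
where $\zeta$ runs over the complex roots of $f$ with multiplicities. The root $0$ contributes $1$. If the sum is less than $1/2$, some term is therefore less than $-1/(2n)$. For that root $\operatorname{Re}\zeta/t>1$ and $|1-\zeta/t|<2n$, so $|\zeta|/(2n+1)<t<|\zeta|$. This part has $dt/t$-measure at most $n\log(2n+1)$, and the inequality follows.

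Choose $t_1>0$ so that $g$ increases on $[0,t_1]$. The contribution of this interval to $\Psi_\eps$ is equivalent to $p_\theta(0)\eps/j$. The rest is at most $p_\theta(0)\eps\,t_1^{-1}\vol\{t:g(t)\le\eps\}=o(\eps)$.
\end{proof}

Next we need three facts from topology.
\begin{itemize}
\item[(T1)] If a bilinear map $\R^{i+1}\times\R^{n-i+1}\to\R^n$ vanishes only when one of its arguments does, then $\binom ni$ is even (Hopf (1941)).
\item[(T2)] $\pi_{r+4}(S^r)=0$ for $r\ge6$ (see Toda (1962)).
\item[(T3)] If $k\ge16$ is a power of two and $a=k/2+2$, there is no continuous map $S^a\times S^a\to S^{k-1}$ that is odd in each argument.
\end{itemize}
Fact (T3) combines two results. Such a map induces an axial map $\RP^a\times\RP^a\to\RP^{k-1}$. Since $k-1>a$, this yields an immersion of $\RP^a$ in $\R^{k-1}$ (Adem et al.\ (1972)). But $\RP^{2^r+2}$ does not immerse in $\R^{2^{r+1}-1}$ for $r\ge3$ (Baum and Browder (1965)).

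Recall that the least $i>0$ for which $\binom ni$ is odd is the largest power of two dividing $n$. We also use the elementary dimension theory of semialgebraic sets and their partition into finitely many smooth strata (Bochnak et al.\ (1998)). By Sard's theorem, almost every rotation of a submanifold of a projective space, or of a product of two such spaces, is transversal to all strata of a given semialgebraic set. We call this general position.

\begin{lem}
Let $F:\R^k\times\R^k\to\R^k$ be bilinear and
\[
\int_{S^{k-1}}\int_{S^{k-1}}|F(x,y)|^{-k}\,\sigma(dx)\,\sigma(dy)<\infty .
\]
Then $k\in\{1,2,4,8\}$.
\end{lem}

\begin{proof}
Let $k\ge2$. Maps $S^{k-1}\times S^{k-1}\to\R^k$ that are odd in each argument are the sections of a vector bundle of rank $k$ over $M=\RP^{k-1}\times\RP^{k-1}$. Regard $F$ as such a section. Let $D_e\subset M$ be the semialgebraic set of zeros of $F$ at which $dF$ has rank $k-e$.

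\emph{The size of the zero set.} Near a point of $D_e$ we can choose coordinates $(u,x)$, $u\in\R^{k-e}$, and a frame in which
\begin{equation}\label{chart}
F=(u,\varphi(u,x)),\qquad \varphi(u,x)\in\R^e .
\end{equation}
Let $Y$ be a stratum of $D_e$ of codimension $c$ in $M$. It lies in $\{u=0\}$ and has codimension $c-k+e$ there. Both $\varphi$ and $\partial_x\varphi$ vanish on $Y$, so locally $|F|\le C(|u|+\operatorname{dist}(x,Y)^2)$. Hence, for small $\eta$,
\[
\vol\{|F|\le\eta\}\ge{\rm const}\cdot\eta^{k-e+(c-k+e)/2}.
\]
The left side is $o(\eta^k)$ by the hypothesis, which forces $c>k+e$. A nonempty $D_0$ would have codimension $k$. Thus
\begin{equation}\label{codim}
D_0=\emptyset,\qquad \codim D_e\ge k+e+1\quad(e\ge1).
\end{equation}
For $0<i<k$, a copy of $\RP^i\times\RP^{k-i}$ in general position therefore contains no zeros. By (T1), $k$ is a power of two. Suppose from now on that $k\ge16$.

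\emph{Removing the zeros in $D_1$.} Take a chart \eqref{chart} with $e=1$, in which $u$ and $x$ run over balls. By \eqref{codim}, the zeros of $\varphi(0,\cdot)$ have codimension at least $3$ in the $x$-ball. Their complement is connected, so after a change of sign in the frame $\varphi(0,\cdot)\ge0$.

Let $\nu=(\nu',\nu'')$ be a smooth section, split as in \eqref{chart}, and let $\delta>0$ be small. The first $k-1$ components of $F+\delta\nu$ vanish exactly on a graph $u=-\delta\nu'(0,x)+O(\delta^2)$. On this graph the last component equals
\[
\varphi(0,x)+\delta\lambda(x)+O(\delta^2),\qquad
\lambda(x):=(\nu''-\partial_u\varphi\cdot\nu')(0,x).
\]
Let $p=(0,x)$ be a zero of $F$. Then $\lambda(x)=0$ if and only if $\nu(p)\in\im dF_p$. If $\lambda(x)>0$, some neighbourhood of $p$ contains no zeros of $F+\delta\nu$ for all small $\delta>0$. If $\lambda(x)<0$, every neighbourhood of $p$ contains such zeros for all small $\delta>0$, because the last component changes sign. Consequently the condition $\lambda(x)>0$ does not depend on the chart.

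This condition is open in $p\in D_1$ and is a strict linear inequality for $\nu(p)$. By a partition of unity, some smooth section $\nu$ on $M$ satisfies it on any given compact subset of $D_1$. We conclude that if $\XX_0\subset M$ is compact and all zeros of $F$ in $\XX_0$ lie in $D_1$, then, for a suitable $\nu$, the section $F+\delta\nu$ has no zeros in $\XX_0$ for all small $\delta>0$.

\emph{Removing the zeros in $D_2$.} Put $a=k/2+2$. The usual cell decomposition of $\RP^a\times\RP^a\subset M$ has one cell of dimension $k+4$. Let $\XX$ be the union of the other cells, and put all cells in general position. By \eqref{codim}, $\XX$ misses $D_e$ for $e\ge3$. It meets $D_2$ in finitely many points, all in cells of dimension $k+3$.

At such a point $dF$ vanishes on the tangent space of the stratum. By transversality its restriction to the cell still has rank $k-2$. So the point has a neighbourhood $\Delta=\{|u|\le r,\ |x|\le r\}$ in the cell on which \eqref{chart} holds with $u\in\R^{k-2}$ and $x\in\R^5$. Take these neighbourhoods disjoint, and let $\XX_0$ be $\XX$ with their interiors removed. Choose $\nu$ for $\XX_0$ as above.

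On $\Delta$ write $F+\delta\nu=(u+\delta\nu',\psi)$, where $\psi$ has values in $\R^2$. For small $\delta$ the set $\Delta'=\{u+\delta\nu'=0\}$ is a graph over $\{|x|\le r\}$. It is thus a $5$-disc, and it meets $\partial\Delta$ exactly along its boundary, where $\psi\ne0$. Since $\pi_4(S^1)=0$, we can redefine $\psi$ inside $\Delta'$ so that it has no zeros there. Keep $\psi$ on $\partial\Delta$ and extend it continuously from $\partial\Delta\cup\Delta'$ to $\Delta$. Doing this in every $\Delta$, we obtain a continuous section without zeros on $\XX$.

The obstruction to extending it over the last cell lies in $\pi_{k+3}(S^{k-1})$, which is zero by (T2). So there is a section without zeros on $\RP^a\times\RP^a$. After normalization it contradicts (T3).
\end{proof}

We now prove the theorem, so $m=n$.

\emph{Step 1: the case $J=\infty$.} We may assume that $\det A\ne0$ a.s. If $\rho<n$, then $\Psi_\eps/\eps\to\infty$ almost everywhere by \eqref{psi}. If $\rho=n$, then $\lim\Psi_\eps/\eps\ge p_\theta(0)/n$, and
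\begin{equation}\label{pzero}
p_\theta(0)\int_{\R^n}e^{-|z|^2/2}dz=(\det\Sigma(\theta))^{-1/2}.
\end{equation}
In both cases Fatou's lemma applied to \eqref{formula} gives the assertion. From now on $J<\infty$, so that $\rho=n$ and $d:=\dim L\ge n$.

\emph{Step 2: counting dimensions.} For $i\ge1$ let $\Omega_i=\{v\ne0:\dim Lv=n-i\}$. The number $(\det\Sigma(v))^{1/2}$ is the product of the $n$ singular values of $R_v$. They are Lipschitz functions of $v$, and $i$ of them vanish on $\Omega_i$. So locally $(\det\Sigma(v))^{1/2}\le C\operatorname{dist}(v,\Omega_i)^i$, and $J<\infty$ implies $\dim\Omega_i\le n-i-1$. For $v\in\Omega_i$ we have $\dim\ker R_v=d-n+i$. Therefore
\[
Z':=\{(B,v):B\in L,\ Bv=0,\ v\ne0,\ v\notin U\}
\]
has dimension at most $d-1$, and its projection to $L$ has dimension at most $d-2$. On the other hand,
\[
Z:=\{(B,v)\in L\times U:Bv=0\}
\]
is a smooth manifold of dimension $d$. The nonempty fibres of its projection to $L$ have dimension at least $k$, so the image $Y_0$ has dimension at most $d-k$. In particular,
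\begin{equation}\label{sing}
\dim\{B\in L:\det B=0\}\le d-\min(k,2).
\end{equation}
Hence $\det A\ne0$ a.s., and \eqref{upper} follows from Lemmas 2.1, 2.2 and \eqref{pzero}.

Let $0<i<k$. Take subspaces $L'\subset L$ and $H\subset\R^n$ of dimensions $i+1$ and $n-i+1$ in general position. The projectivization of $Y_0$ has codimension at least $k$ in $\RP^{d-1}$, so that of $L'$ misses it. The image of $Z'\cap\{B\ne0\}$ in $\RP^{d-1}\times\RP^{n-1}$ has dimension at most $d-3$, that is, codimension at least $n+1$. So the product of the projectivizations of $L'$ and $H$ misses it. Thus $Bv\ne0$ for all nonzero $B\in L'$ and $v\in H$, and $\binom ni$ is even by (T1). It follows that $k$ does not exceed the largest power of two dividing $n$.

\emph{Step 3: the transversal algebra.} The pairs with $\dim\ker B=k$ form a nonempty open subset of $Z$. The tangent space of $Z$ at such a pair is $\{(X,w):Xv+Bw=0\}$. Its projection to $L$ is $\{X:Xv\in\im B\}$, which has codimension $k$ because $R_v$ is onto. By the constant rank theorem, a small open piece $Z_0$ of $Z$ projects onto a submanifold $\MM\subset L$ of codimension $k$. It consists of matrices of rank $n-k$, and
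\begin{equation}\label{tangent}
\operatorname{Tan}_B\MM=\{X\in L:Xv\in\im B\}\supset\ker R_v,\qquad (B,v)\in Z_0 .
\end{equation}
For $B\in\MM$ let $N_B(X)$ be the $k\times k$ matrix, in orthonormal bases, of the map $X|_{\ker B}$ followed by the projection onto $(\im B)^\perp$. A tangent vector to a manifold of matrices of constant rank maps $\ker B$ into $\im B$ (compare Flanders (1962)). So $N_B$ vanishes on the space \eqref{tangent}. If $w(B)$ is the product of the nonzero singular values of $B$, then
\begin{equation}\label{expand}
|\det(B+tX)|=t^k\big(w(B)|\det N_B(X)|+o(1)\big),\qquad t\downarrow0 .
\end{equation}

Let $L_0$ be a complement in $L$ to a tangent space of $\MM$. Shrink $\MM$ and choose $r>0$ so that $(B,X)\mapsto B+X$ is a diffeomorphism from $\MM\times\{X\in L_0:|X|<r\}$ onto a bounded open set, with Jacobian bounded away from zero. Substitute $X=\eps^{1/k}x$. By \eqref{expand}, Fatou's lemma and \eqref{upper},
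\begin{multline*}
\int_\MM\vol\{x\in L_0:w(B)|\det N_B(x)|<1\}\,dB\\
\le{\rm const}\cdot\liminf_{\eps\to0}\eps^{-1}\P(|\det A|\le\eps)<\infty .
\end{multline*}
(If $d=k$, then $\MM$ is a point and $dB$ is the counting measure.) Fix $(B,v)\in Z_0$ for which this volume is finite. Since $\det N_B(x)$ is homogeneous of degree $k=\dim L_0$, polar coordinates show that $|\det N_B(x)|^{-1}$ is integrable over the unit sphere of $L_0$. For an invertible $k\times k$ matrix $Q$ they also give
\[
\int_{S^{k-1}}|Qy|^{-k}\sigma(dy)=|\det Q|^{-1}.
\]
Hence Lemma 2.3 applies to $F(x,y)=N_B(x)y$, and $k\in\{1,2,4,8\}$. By Step~2, $k$ divides $n$.

\emph{Step 4: the constant.} On $U$ the operators $T_v=R_v^*\Sigma(v)^{-1}$ and $\Pi_v$ are rational and homogeneous in $v$. The matrix $\Pi_vX$ has corank at least $k$, so $\det(\Pi_vX+tT_vz)$ is divisible by $t^k$. The coefficient of $t^k$ is a rational function of $(v,X,z)$.

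This function is not identically zero. Indeed, take the pair $(B,v)$ from Step~3 and $x\in L_0$ with $\det N_B(x)\ne0$. Put $X=B$ and $z=xv$. Then $\Pi_vX=B$ and $x-T_vz\in\ker R_v$, so $N_B(T_vz)=N_B(x)$, and \eqref{expand} applies. Therefore $j=k$ for almost all $(\theta,z,A)$. Now \eqref{formula}, \eqref{pzero}, Lemma~2.2 and dominated convergence give \eqref{main}. \qed

\subsection{Proof of Remark 1.2.}

Let $n=\beta p$ with $\beta\in\{1,2,4,8\}$. Identify $\R^\beta$ with the real numbers, complex numbers, quaternions or octonions, and let $\ell_h$ be the real matrix of left multiplication by $h$. Then $\ell_{\bar h}\ell_h=|h|^2I$. Take any centered Gaussian matrix whose support is the space of block Hankel matrices
\begin{equation}\label{hankel}
L=\{(\ell_{h_{i+j}})_{i,j=0}^{p-1}:\ h_0,\dots,h_{2p-2}\in\R^\beta\}.
\end{equation}
If $v_j$ is the last nonzero block of $v$, we can choose $h_j,\dots,h_{j+p-1}$ one after another to give $Bv$ any prescribed value. Thus $U=\R^n\setminus\{0\}$ and $J<\infty$. The matrix with $h_{p-2}=1$ and all other $h_i=0$ has corank $\beta$ (for $p=1$ take the zero matrix). To get $k=\beta$, it remains to show that all coranks in $L$ are multiples of $\beta$.

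The octonions are not associative, so this needs an argument. We use the Euclidean algorithm that underlies continued fractions with vector coefficients (Wynn (1963)); for ranks of quaternion Hankel matrices see also Flores et al.\ (2026). Let $h=\sum h_is^i$ be a formal power series, and put $\ell_h=\sum\ell_{h_i}s^i$. For integers $a,b,r\ge0$ let $K(h;a,b,r)$ be the real space of pairs of $\R^\beta$-valued polynomials $(y,w)$ with
\[
\deg y<a,\qquad\deg w<b,\qquad\ell_hy\equiv w\pmod{s^r}.
\]
We show by induction on $r$ that $\beta$ divides its dimension. For $r=0$ the dimension is $\beta(a+b)$. Let $r\ge1$. If $h_0=0$, then $w(0)=0$, and division by $s$ identifies the space with $K(h/s;a,\max(b-1,0),r-1)$.

If $h_0\ne0$, then $\ell_{\bar h}\ell_h$ is an invertible scalar series. So $\ell_h^{-1}=\ell_{h'}$ for some series $h'$, and $K(h;a,b,r)\cong K(h';b,a,r)$. We may therefore assume $a\le b$. The substitution $w\mapsto w-\ell_{h_0}y$ then replaces $h$ by $h-h_0$, which is the case already treated.

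Setting $y=\sum_jv_js^{p-1-j}$ identifies the kernel of a matrix in \eqref{hankel} with $K(h;p,p-1,2p-1)$. This proves the first assertion.

If $k\ge2$, then by \eqref{sing} the invertible matrices in $L$ form a connected set, and the determinant has one sign. If $k=1$, then by Step~4 the determinant has a simple zero along some line in $L$ and takes both signs. Finally, $A+\delta G$ has full support, hence index $1$. Its covariance function is $\Sigma(\theta)+\delta^2I$, so $J(A+\delta G)\uparrow J(A)$ by monotone convergence. \qed

\subsection{Proof of Corollary 1.3.}

By Theorem 1.1 the limit is either infinite or equal to $J/k$, where $k\le\gcd(n,8)$. The normalization means that $\int\operatorname{tr}\Sigma(\theta)\,\sigma(d\theta)=n$. The inequality of arithmetic and geometric means and Jensen's inequality give
\[
J\ge\int\Big(\frac{\operatorname{tr}\Sigma(\theta)}n\Big)^{-n/2}\sigma(d\theta)\ge1 ,
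\]
and \eqref{lower} follows. \qed

\subsection{Proof of Remark 1.4.}

Let $A=(\ell_{h_{ij}})_{i,j=1}^p$, where the $h_{ij}$ are independent standard Gaussian vectors in $\R^\beta$. All entries have variance $1$ and $\Sigma(\theta)=I$, so $J=1$. If $\beta\le4$, the kernels of matrices in $L$ are right vector spaces over the algebra, and the index is $\beta$. If $\beta=8$ and $p=1$, the only singular matrix in $L$ is $0$, and the index is $8$. In these cases the limit in \eqref{lower} equals $1/\beta$. This gives the cases of equality and the bound $1/4$.

For $n=16$ take \eqref{hankel} with $\beta=8$, $p=2$ and independent $h_0,h_1,h_2$ with covariances $\frac43I$, $\frac23I$, $\frac43I$. The total variance is $256$, and $k=8$. For a unit vector $\theta=(x,y)$,
\[
\Sigma(\theta)=\frac23\begin{pmatrix}(2|x|^2+|y|^2)I&|x||y|\,O\\ |x||y|\,O^T&(|x|^2+2|y|^2)I\end{pmatrix}
\]
with an orthogonal matrix $O$ depending on $\theta$. Hence
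\[
\det\Sigma(\theta)=\Big(\tfrac49\cdot2(|x|^2+|y|^2)^2\Big)^8=(8/9)^8,
\]
and $J/k=(9/8)^4/8$. \qed

\subsection{Proof of Theorem 1.5.}

Transpose both matrices, so that they are $m\times n$, and put $q=m-n+1\ge2$. The variable $V(G)$ is distributed as a product of independent variables $\chi_q,\dots,\chi_m$. The density of $\chi_i$ is $c_ir^{i-1}e^{-r^2/2}$, so $\E\chi_i^{-l}=c_i/c_{i-l}$ for $l<i$. Conditioning on $\chi_{q+1},\dots,\chi_m$ and using dominated convergence, we get
\begin{equation}\label{iid}
\lim_{\eps\to0}\eps^{-q}\P(V(G)\le\eps)=\frac{c_q\cdots c_m}{q\,c_1\cdots c_{n-1}} .
\end{equation}

We may assume that $V(A)>0$ a.s. The exponent $1+s/j$ in \eqref{psi} is less than $q$ unless $\rho=m$ and $j=1$. So if $\rho<m$, Fatou's lemma gives $\eps^{-q}\P(V(A)\le\eps)\to\infty$.

Let $\rho=m$. Complete $\theta$ to an orthogonal matrix $[\theta,Q]$ and put $B=(\Pi_\theta A)Q$. Then $g(t)/t\to V([z,B])$, and this limit is positive exactly when $j=1$. With the convention $0^{1-q}=\infty$, \eqref{psi} gives in all cases
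\[
\liminf_{\eps\to0}\eps^{-q}\Psi_\eps\ge\frac{p_\theta(0)}q\,V([z,B])^{1-q}.
\]
We have $V([z,B])=V(B)\operatorname{dist}(z,\im B)$, where $V(B)=1$ if $n=1$. If $V(B)>0$ and $z$ is standard Gaussian, the distance is distributed as $\chi_q$. By \eqref{formula} and Fatou's lemma,
\begin{equation}\label{rect}
\liminf_{\eps\to0}\frac{\P(V(A)\le\eps)}{\eps^q}\ge\frac{c_nc_q}{q\,c_1}\,\Phi(A),\qquad
\Phi(A):=\int\frac{\E V(B)^{1-q}}{\sqrt{\det\Sigma(\theta)}}\,\sigma(d\theta).
\end{equation}
Since $\Phi(G)=\prod_{i=q+1}^m c_i/c_{i-q+1}$, the lower bound in \eqref{rect} for $G$ coincides with \eqref{iid}. It remains to prove that $\Phi(A)\ge\Phi(G)$.

Let $W$ run over $(n-1)\times(q-1)$ matrices and put $\kappa=(2\pi)^{-(n-1)(q-1)/2}$; for $n=1$ the variable $W$ is absent. With the Hilbert--Schmidt norm,
\[
\E V(B)^{1-q}=\kappa\int\E e^{-\|BW\|^2/2}dW
=\kappa\int\det\big(I+\operatorname{Cov}(BW)\big)^{-1/2}dW .
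\]
For a Gaussian matrix $A'=[a_1,A'']$ with first column $a_1$, let $\Gamma_W(A')$ be the covariance matrix of $(a_1,A''W+\Xi)$. Here $\Xi$ is an independent matrix with i.i.d.\ $N(0,1)$ entries. The matrix $\operatorname{Cov}(BW)$ is the conditional covariance of $AQW$ given $A\theta$, so the Schur complement formula gives
\[
\det\Sigma(\theta)\,\det\big(I+\operatorname{Cov}(BW)\big)=\det\Gamma_W(A[\theta,Q]).
\]
This determinant does not change when $A$ is multiplied on the left by an orthogonal matrix. Therefore
\[
\Phi(A)=\kappa\int dW\int_{O(m)}\int_{O(n)}\big(\det\Gamma_W(O_1AO_2)\big)^{-1/2}\,dO_2\,dO_1 ,
\]
with Haar probability measures. The matrix $\Gamma_W(A')$ is an affine function of the covariance of $A'$. By the normalization, the Haar average of the covariance of $O_1AO_2$ is the covariance of $G$. The function $\det^{-1/2}$ is convex on positive definite matrices. Jensen's inequality, applied for each $W$, now gives $\Phi(A)\ge\Phi(G)$. \qed

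\end{document}
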